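\documentclass[10pt,letterpaper,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Finitely Supported Law on the Line Satisfies the Gaussian Completely
Monotone Conjecture if and Only if It Has at Most Two Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

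\begin{document}
\maketitle

\begin{abstract}
We determine which finitely supported probability measures on the real line
satisfy the Gaussian completely monotone conjecture. With at most two atoms,
the conjecture holds at every order and every time, and the Fisher information
is the Laplace transform of an explicit positive function. With three or more
atoms, whatever their positions and weights, it fails at infinitely many
orders at each positive time. The same dichotomy holds for finite mixtures of
Gaussians with a common variance, including the log-concave ones. To prove the
failure, we continue the minimum mean-square error to complex signal-to-noise
ratio, where it is asymptotic to a Dirichlet series. Complete monotonicity
would force this series to vanish, and an algebraic argument shows that it
cannot vanish when there are at least three atoms.
\end{abstract}

\section{Introduction}
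\label{sec:introduction}

Write $P_t=e^{t\partial_x^2/2}$ for the heat semigroup, so that $P_t\mu$ is
the density obtained by convolving a probability measure $\mu$ on $\R$ with
the centered Gaussian law of variance $t$. The entropy profile of $\mu$ is
\begin{equation}
 \cH_\mu(t)=\int_{\R}(P_t\mu)(x)\log(P_t\mu)(x)\dd x.
 \label{eq:profile}
\end{equation}
The Gaussian completely monotone conjecture (GCMC) of Cheng and Geng
\cite{ChengGeng2015} is the system of inequalities
\begin{equation}
 (-1)^m\cH_\mu^{(m)}(t)\ge0,\qquad m\ge1,\quad t>0.
 \label{eq:gcmc}
\end{equation}
It is now known to be false in general, which leaves the question of which
inputs satisfy it. We answer this question for finitely supported inputs.

Throughout the paper,
\begin{equation}
 \mu=\sum_{i=1}^Np_i\delta_{a_i},\qquad a_1<\dots<a_N,\quad p_i>0,
 \label{eq:input}
\end{equation}
is a probability measure. We normalize the signed derivatives by
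\begin{equation}
 S_m(t)=\frac{2(-t)^m}{(m-1)!}\,\cH_\mu^{(m)}(t).
 \label{eq:Sm}
\end{equation}
Then~\eqref{eq:gcmc} says that $S_m(t)\ge0$, and $S_m\equiv1$ when $N=1$.

\begin{theorem}
\label{thm:main}
Let $\mu$ be as in~\eqref{eq:input}. If $N=2$, then
\begin{equation}
 |S_m(t)-1|<2\sqrt{p_1p_2}\le1,\qquad m\ge1,\quad t>0.
 \label{eq:two}
\end{equation}
If $N\ge3$, then for every $t>0$,
\begin{equation}
 \liminf_{m\to\infty}\frac{S_m(t)}{m^{1/4}}<0<
 \limsup_{m\to\infty}\frac{S_m(t)}{m^{1/4}},
 \label{eq:three}
\end{equation}
where infinite values are allowed. Thus $\mu$ satisfies~\eqref{eq:gcmc} if and
only if $N\le2$.
\end{theorem}

Corollary~\ref{cor:mixtures} carries the classification over to finite
Gaussian mixtures with a common variance and to their tensor powers. For
example, the equal mixture of three Gaussians with means $-1,0,1$ and variance
$2$ is a strictly log-concave counterexample. The theorem does not locate the
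first order at which a given input fails.

The conjecture goes back to McKean \cite{McKean1966}, who asked whether
Gaussian inputs minimize the left side of~\eqref{eq:gcmc} at fixed variance.
The entropy power conjecture \cite{Toscani2015} is stronger still
\cite{Wang2024}. Both therefore fail for every input~\eqref{eq:input} with
$N\ge3$.

The general positive results concern low orders. Costa's inequality
\cite{Costa1985} covers $m\le2$, and Cheng and Geng reached $m=4$ on the line
\cite{ChengGeng2015}. Order five is known for log-concave inputs
\cite{ZhangAnantharamGeng2018,Wang2025}. By de Bruijn's identity,
\begin{equation}
 -\cH_\mu'(t)=\tfrac12I(P_t\mu),\qquad I(f)=\int_\R\frac{f'^2}{f}\dd x,
 \label{eq:debruijn}
\end{equation}
the conjecture asks for the Fisher information to be the Laplace transform of
a positive measure. Log-convexity, which would follow, is true on the line
\cite{LedouxNairWang2021} and false in the plane \cite{ZouHex2026}.

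Cheng reports that he tested the conjecture numerically, through order seven,
on mixtures of two Gaussians with a common variance
\cite[Sec.~VI-A]{Cheng2022}. Theorem~\ref{thm:main} proves the conjecture at
all orders for this test family. It also shows that no finite common-variance
mixture with more components satisfies it.

The first counterexample on the line is due to Gu and Sellke
\cite{GuSellke2026}. It has seventeen atoms, and its failure at order five is
certified by ball arithmetic. They deduced that log-concave counterexamples
exist. Zou, Fan, Gao, and Wang \cite{ZouLC2026} then gave explicit log-concave
counterexamples, one for each large order, by expanding the entropy of a
trigonometric polynomial on the circle and grouping the terms by level.

Both papers rely on specially chosen inputs. Our starting point is that a
periodic entropy like that of \cite{ZouLC2026} is already present in the
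profile of any three or more equally spaced atoms. It becomes visible when
$1/t$ tends to infinity in the imaginary direction. For general atoms it has
an almost periodic analogue.

Complex-analytic methods have recently been applied to other questions about
the minimum mean-square error (MMSE). Zhang \cite{Zhang2026} uses the poles of
the integrand in~\eqref{eq:mmse} below to study analyticity at zero
signal-to-noise ratio. Lara Benitez \cite{LaraBenitez2026} continues the MMSE
of a finitely supported law to a sector and expands it in exponentials along
the real axis. He also passes to negative signal-to-noise ratio, where the
extreme atoms dominate, a step that he traces to work of Koide and Badalov. We
use that limit in the commensurable case of Lemma~\ref{lem:noncancel}.

\noindent\textbf{\textit{Proof strategy.}}\
For two atoms we invert the Laplace transform exactly. In general, we put
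$s=1/t$ and expand the MMSE integrand about the dominant atom in each Voronoi
cell. Every monomial is a Gaussian. As $\im s\to\infty$, only the monomials
centered in their own cell survive, and they form a Dirichlet series in $s$.

The main work is to show that this series is not zero when $N\ge3$, since its
terms have both signs and different cells may contribute to the same exponent.
For commensurable atoms we compute a residue on an algebraic curve. For
incommensurable atoms, automorphisms of $\CC$ reduce the question to the
coefficients of a rational function of two variables in an irrational strip.
Finally, an oscillatory integral estimate converts one nonzero coefficient
into~\eqref{eq:three}.

\section{The Two-Point Calculation}
\label{sec:two}

For any $N$, set
\[
 w_i(y,s)=p_ie^{a_iy-a_i^2s/2},\qquad Z=\sum_{i=1}^Nw_i,
\]
and, with subscripts $y$ denoting derivatives,
\[
 W=Z_{yy}-\frac{Z_y^2}{Z}=\frac1Z\sum_{i<k}(a_i-a_k)^2w_iw_k.
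\]
If $s=1/t$, then $P_t\mu(x)=\sqrt{s/2\pi}\,e^{-sx^2/2}Z(sx,s)$. Substitution
in $I(f)=-\int f(\log f)''$ gives the standard identity
\begin{equation}
 I(P_t\mu)=s-s^2M(s),
 \label{eq:brown}
\end{equation}
where
\begin{equation}
 M(s)=\frac1{\sqrt{2\pi s}}\int_\R e^{-y^2/(2s)}W(y,s)\dd y
 \label{eq:mmse}
\end{equation}
is the MMSE at signal-to-noise ratio $s$; see \cite{GWSV2011}. In particular,
$0\le I(P_t\mu)\le1/t$.

For real $y$ and $|\im s|\max_ia_i^2\le\pi/2$, every $w_i$ has argument in
$[-\pi/4,\pi/4]$, so $|W|\le C\sum_i|w_i|$. Hence $M$ is holomorphic near the
positive real axis. Here and below, $c,C>0$ denote constants that may depend
on $\mu$ and on other fixed data.

\begin{lemma}[Laplace density]
\label{lem:binary}
If $\mu=p_1\delta_{-1}+p_2\delta_1$, then
$I(P_t\mu)=\int_0^\infty e^{-\lambda t}\rho(\lambda)\dd\lambda$, where
\begin{equation}
 \rho(\lambda)=1-\frac{4p_1p_2}{\pi}
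 \int_{-\sqrt{2\lambda}}^{\sqrt{2\lambda}}
 \frac{\sin\sqrt{2\lambda-y^2}}{p_1e^{-y}+p_2e^{y}}\dd y.
 \label{eq:rho}
\end{equation}
Moreover, $|\rho(\lambda)-1|<2\sqrt{p_1p_2}$ for every $\lambda\ge0$.
\end{lemma}

\begin{proof}
Here $W=4p_1p_2e^{-s/2}/(p_1e^{-y}+p_2e^y)$, and therefore
\[
 s^2M(s)=\frac{4p_1p_2}{\sqrt{2\pi}}\,\frac{e^{-1/(2t)}}{t^{3/2}}
 \int_\R\frac{e^{-ty^2/2}\dd y}{p_1e^{-y}+p_2e^y}.
\]
The substitution $\lambda=u^2/2$ gives
\[
 \int_0^\infty e^{-\lambda t}\sin\sqrt{2\lambda}\dd\lambda
 =\sqrt{\frac\pi2}\,\frac{e^{-1/(2t)}}{t^{3/2}}.
\]
Multiplying a Laplace transform by $e^{-ty^2/2}$ shifts its density by
$y^2/2$. Fubini's theorem and~\eqref{eq:brown} now yield~\eqref{eq:rho}. The
bound follows from $|\sin|\le1$ and
\[
 \int_\R\frac{\dd y}{p_1e^{-y}+p_2e^y}=\frac{\pi}{2\sqrt{p_1p_2}}.
 \qedhere
\]
\end{proof}

\section{The Voronoi Expansion}
\label{sec:voronoi}

For $v=(A,B)\in\R^2$, write
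\[
 X^v=e^{Ay-Bs/2},\qquad V(v)=B-A^2.
\]
We call $B=B(v)$ the \emph{height} of $v$ and $V(v)$ its \emph{level}. Put
$v_i=(a_i,a_i^2)$. For $n\in\QQ^N$ let $v(n)=\sum_in_iv_i$, and let
$A(n),B(n),V(n)$ be the coordinates and level of this point. For integer $n$
we have $w^n=p^nX^{v(n)}$ in multi-index notation.

Let $\cN_j$ be the set of $n\in\Z^N$ with $\sum_in_i=1$, $n_j<0$, and
$n_i\ge0$ for $i\ne j$. These sets are disjoint. For $n\in\cN_j$ put
\[
 \ell=1-n_j\ge2,\qquad
 \gamma(n)=(-1)^\ell\frac{(\ell-2)!}{\prod_{i\ne j}n_i!}.
\]
Wherever $\sum_{i\ne j}|w_i|<|w_j|$, the Taylor series of $(1+u)\log(1+u)$
gives
\begin{equation}
 E_j:=Z\log\frac Z{w_j}-Z+w_j=\sum_{n\in\cN_j}\gamma(n)w^n.
 \label{eq:Ej}
\end{equation}
The operator $-\partial_y^2-2\partial_s$ multiplies $X^v$ by $V(v)$, so it
annihilates each $w_i$. Applying it to~\eqref{eq:Ej}, we obtain
\begin{equation}
 -\frac{(Z_y-a_jZ)^2}{Z}=\sum_{n\in\cN_j}V(n)\gamma(n)w^n.
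 \label{eq:rational}
\end{equation}
Equivalently,
\begin{equation}
 W=\sum_{i\ne j}(a_i-a_j)^2w_i+\sum_{n\in\cN_j}V(n)\gamma(n)w^n.
 \label{eq:W-series}
\end{equation}
Since $|V(n)|\le C\ell^2$, the moduli of the terms in~\eqref{eq:W-series} sum
to at most $C|w_j|$ whenever
\begin{equation}
 \sum_{i\ne j}|w_i|\le\tfrac12|w_j|.
 \label{eq:dominance}
\end{equation}

Let $D_j$ be the Voronoi cell of $a_j$, the closed interval of points for
which $a_j$ is a nearest atom. Define $\omega_j(A)$ to be $1$ in the interior
of $D_j$, $1/2$ at an endpoint, and $0$ outside. Call $n\in\cN_j$
\emph{resonant} if $A(n)\in D_j$. Resonance is impossible for $j=1$ and $j=N$,
so $A(n)$ is bounded over all resonant $n$.

For resonant $n\in\cN_j$, put $d_i=a_i-a_j$. Then $2(A(n)-a_j)d_i\le d_i^2$
for every $i$. Multiplying by $n_i$ and summing over $i\ne j$ shows that
\begin{equation}
 \begin{aligned}
 V(n)&=\sum_in_id_i^2-(A(n)-a_j)^2\\
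 &\ge\frac12\sum_in_id_i^2\ge c\ell.
 \end{aligned}
 \label{eq:level-bound}
\end{equation}
Thus resonant levels are positive, and only finitely many resonant $n$ lie
below any given level. Define
\begin{equation}
 \Gamma_V=\sum_{1<j<N}\ \sum_{\substack{n\in\cN_j\\V(n)=V}}
 \omega_j(A(n))\,\gamma(n)\,p^n.
 \label{eq:Gamma}
\end{equation}

\begin{lemma}[Vertical asymptotics]
\label{lem:vertical}
There is $\sigma_0>0$ such that $M$ extends holomorphically to
$\re s>\sigma_0$. For fixed $\sigma>\sigma_0$ and $s=\sigma+\ii\theta$,
\begin{equation}
 M(s)=\sum_{V>0}V\Gamma_Ve^{-sV/2}+o(1)\qquad(\theta\to\infty),
 \label{eq:vertical}
\end{equation}
and the series converges absolutely.
\end{lemma}

\begin{proof}
\textbf{\textit{The contour.}}
For real $\xi,\eta$ and $y=s\xi+\eta$,
\begin{equation}
 \frac{w_i}{w_j}=\frac{p_i}{p_j}\,e^{(a_i-a_j)\eta}\,
 e^{-\frac s2[(\xi-a_i)^2-(\xi-a_j)^2]}.
 \label{eq:ratio}
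\end{equation}
Choose $h>0$ with $(p_i/p_j)e^{-|a_i-a_j|h}\le1/4$ whenever $|i-j|=1$. We
define a path in the $(\xi,\eta)$-plane. Over each cell $D_j$ it is the graph
of a piecewise linear function with values in $[-h,h]$, equal to $h$ near a
finite left endpoint and to $-h$ near a finite right endpoint. On unbounded
cells we take this function constant. Vertical segments join consecutive
graphs.

Over $D_j$, the bracket in~\eqref{eq:ratio} is nonnegative. For $i\ne j$ it is
bounded away from zero, except when $i=j\pm1$ and $\xi$ is near the common
endpoint of $D_i$ and $D_j$. In that case $|w_i/w_j|\le1/4$. Hence
\eqref{eq:dominance} holds on this graph for $\re s>\sigma_0$, if $\sigma_0$
is large. On the vertical segment between $D_j$ and $D_{j+1}$, the ratio
$w_{j+1}/w_j$ is positive and bounded, and the ratios for $i\ne j,j+1$ have
total modulus at most $1/2$. On both kinds of pieces, $|Z|\ge|w_j|/2$ and
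$|W|\le C|w_j|$.

Completing the square gives
\begin{equation}
 \begin{gathered}
 e^{-y^2/(2s)}w^n=p^ne^{-sV(n)/2}e^{-z^2/2},\\
 z=b\sqrt s+\eta/\sqrt s,\qquad b=\xi-A(n),
 \end{gathered}
 \label{eq:square}
\end{equation}
and $|e^{-z^2/2}|\le e^{-\sigma b^2/2+h|b|}$. Applied to $w_j$, this shows
that the integral~\eqref{eq:mmse}, taken along $y=s\xi+\eta$, is holomorphic
for $\re s>\sigma_0$. For real $s$ this contour runs along $\R$ from $-\infty$
to $\infty$, so the integral is $M(s)$.

\textbf{\textit{The limit.}}
The vertical segments contribute $O(|s|^{-1/2})$. Over $D_j$ we
integrate~\eqref{eq:W-series} term by term. By~\eqref{eq:square}, a monomial
$w^n$ contributes $p^ne^{-sV(n)/2}$ times the increment of $\Phi(z)$, where
$\Phi$ is the entire extension of the standard normal distribution function.
At an infinite endpoint, $\Phi(z)$ tends to $0$ or $1$. At a finite endpoint,
write
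\begin{equation}
 \Phi(z)=\tfrac12(1+\operatorname{sgn}b)+e^{-z^2/2}\varrho.
 \label{eq:Phi}
\end{equation}
Then $\varrho$ is bounded uniformly in $b$ and $\theta$, and tends to zero as
$\theta\to\infty$ for fixed $b$. For $b>0$, this follows from
\[
 1-\Phi(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-zu-u^2/2}\dd u
\]
and $\re z\ge b\sqrt{|s|/2}-h/\sqrt\sigma$. The case $b<0$ is symmetric. For
$b=0$, use $|z|=h/\sqrt{|s|}$.

The last term in~\eqref{eq:Phi} contributes $\varrho\,e^{-y^2/(2s)}w^n$,
evaluated at the endpoint. There $e^{-y^2/(2s)}w_j$ is bounded, and the moduli
of the ratios~\eqref{eq:ratio} do not depend on $\theta$. These errors,
multiplied by their coefficients in~\eqref{eq:W-series}, therefore have a
summable majorant independent of $\theta$. Their sum tends to zero by
dominated convergence.

The increment of the first term in~\eqref{eq:Phi} is $\omega_j(A(n))$. It
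vanishes for the monomials $w_i$, $i\ne j$, and the other monomials give the
series in~\eqref{eq:vertical}. That series converges absolutely because the
termwise integrals and the errors do.
\end{proof}

When $a_i=i$, resonance means $A(n)=j$, and
\[
 \sum_V\Gamma_Ve^{-sV/2}
 =\sum_{1<j<N}\frac{p_j}{2\pi}\int_0^{2\pi}r_j\log r_j\dd x,
\]
where $r_j=\sum_k(p_{j+k}/p_j)e^{-k^2s/2}e^{\ii kx}$. These are periodic
entropies of the kind studied in \cite{ZouLC2026}, now with complex $r_j$ and
with $s$ in the role of time. The lowest level is $V=2$, and
\[
 \Gamma_2=\sum_{1<j<N}\frac{p_{j-1}p_{j+1}}{p_j}>0\qquad(N\ge3).
\]
For equally spaced atoms one may therefore go directly to
Section~\ref{sec:transfer}.

\section{Noncancellation}
\label{sec:noncancel}

We first prove two lemmas on lattices. Call a rank-two lattice
$\Lambda\subset\R^2$ \emph{irrational} if it contains no nonzero vertical
vector. Then the coordinate $A$ is injective on $\Lambda$ and has dense image.
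By Kronecker's theorem, the heights of the lattice points over any nonempty
open interval have bounded gaps. Call a set \emph{thick} if the number of its
elements with height in $[0,H]$ is not $o(H)$ as $H\to\infty$.

We write $\CC[\Lambda]$ for the ring spanned by the $X^v$, $v\in\Lambda$. It
is a Laurent polynomial ring in two variables, and $(y,s)$ are local
coordinates on the corresponding torus.

\begin{lemma}[Coefficients in a strip]
\label{lem:strip}
Let $\Lambda$ be irrational. Let $Z_1,\dots,Z_k\in\CC[\Lambda]$, $k\ge1$, be
sums with positive coefficients of monomials $X^{(a,a^2)}$, and call the
numbers $a$ occurring in $Z_\nu$ its atoms. Suppose that a nonempty open
interval $J$ lies, for each $\nu$, in a bounded Voronoi cell of the atoms of
$Z_\nu$. Expand
\[
 R=\sum_{\nu=1}^k\frac{(\partial_yZ_\nu)^2}{Z_\nu}
 =\sum_{v\in\Lambda}g(v)X^v
\]
by geometric series about the monomials belonging to these cells. Then
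$\{v\in\Lambda:A(v)\in J,\ g(v)\ne0\}$ is thick.
\end{lemma}

\begin{proof}
Put $Q=\prod_\nu Z_\nu$, and let $\Delta$ be its Newton polygon. Let $x^*$ be
the midpoint of the extreme atoms of $Z_1$, and fix $x\in J$, $x\ne x^*$. The
function $B-2xA$ is bounded below on the support of $g$. For some $\sigma_1$,
the series converges absolutely near every point with $\re y=x\re s$ and
$\re s>\sigma_1$.

\textbf{\textit{Recurrences.}}
Let $\CC[A,B]$ act on $\CC[\Lambda][1/Q]$ by $A=\partial_y$ and
$B=-2\partial_s$. A polynomial $\Psi$ then multiplies $X^v$ by $\Psi(v)$. We
use the dimension count familiar from the theory of D-finite series
\cite{Lipshitz1988}. For finite $\cE\subset\Lambda$, consider the
$|\cE|\binom{d+2}2$ functions
\[
 A^\alpha B^\beta(X^uR),\qquad u\in\cE,\quad\alpha+\beta\le d.
\]
Each is $Q^{-d-1}$ times a Laurent polynomial supported within a bounded
distance of $d\Delta$. They lie in a space of dimension at most
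$C_0d^2+O_\cE(d)$, with $C_0$ independent of $\cE$. Thus any family of more
than $2C_0$ functions $X^uR$ is linearly dependent over $\CC[A,B]$.

Extend scalars to the field $\CC(A,B)$, and let $\cM_\varepsilon$ be the span
of the $X^uR$ with $|A(u)|<\varepsilon$. These nested spaces have bounded
dimension. We may therefore fix $\varepsilon<|J|/3$ with
$\cM_{2\varepsilon}=\cM_\varepsilon$. Multiplication by $X^u$ is semilinear,
since $X^u\Psi=\Psi(\cdot-u)X^u$ as operators. For $|A(u)|<\varepsilon$ it
consequently maps $\cM_\varepsilon$ into itself. Every element of $\Lambda$ is
a sum of such vectors $u$, because $A(\Lambda)$ is dense. Hence
$X^uR\in\cM_\varepsilon$ for all $u\in\Lambda$.

Choose a finite set $\cE\subset\Lambda\cap\{|A|<\varepsilon\}$, containing
$0$, such that the $X^uR$, $u\in\cE$, span $\cM_\varepsilon$. Call
$v\in\Lambda$ \emph{null} if $g$ vanishes on $v-\cE$. For $u\in\Lambda$ and
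$u'\in\cE$, express $X^{u'-u}R$ in this spanning set, clear denominators, and
compare coefficients of $X^v$. This gives a nonzero polynomial $\Psi_u$ such
that
\begin{equation}
 v\text{ null},\ \Psi_u(v)\ne0\ \Longrightarrow\ v+u\text{ null}.
 \label{eq:propagate}
\end{equation}
Regard $\Psi_u$ as a polynomial in $B$, and call the finitely many real roots
of its leading coefficient \emph{critical for $u$}. Over a compact interval
free of critical values, $\Psi_u$ has no zeros at large heights.

\textbf{\textit{Propagation.}}
Fix a basis $u_1,u_2$ of $\Lambda$. Any two lattice points can be joined by
steps $\pm u_1,\pm u_2$ that stay within a fixed distance of the segment
between them. Choose a compact interval $J^*$, longer than the horizontal
width of $\Delta$ and far from the critical values of these four steps.
By~\eqref{eq:propagate}, if one sufficiently high point over $J^*$ is null,
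then all sufficiently high points over $J^*$ are null.

Next choose $u\in\Lambda$ and a nondegenerate compact interval $J'$ in the
middle third of $J$ with $J'+A(u)\subset J^*$. Shrink $J'$ to avoid the
critical values for $u$.

Suppose that the set in the lemma is not thick. Its heights then have
arbitrarily long gaps, arbitrarily high. A lattice point over $J'$ near the
middle of a long gap is null. Adding $u$ gives arbitrarily high null points
over $J^*$. Hence $g$ has only finitely many nonzero values over $J^*$.

\textbf{\textit{Splitting.}}
Write $R=R_-+R_0+R_+$ according as $A(v)$ lies to the left of, in, or to the
right of $J^*$. Then $R_0$ and $QR_-+QR_+$ are Laurent polynomials. The
supports of $QR_-$ and $QR_+$ are disjoint because of the length of $J^*$. So
both are Laurent polynomials, and $R_\pm$ are rational functions.

Since $\pm A$ is bounded below on the support of $R_\pm$, this series
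converges locally uniformly on
\[
 \Omega_\pm=\{\re s>\sigma_1,\ \pm(x\re s-\re y)>0\}.
\]
A rational function is unbounded near each zero of its reduced denominator.
Therefore every irreducible factor of the reduced denominator of $R$ is
zero-free on $\Omega_+$ or on $\Omega_-$. We now find a factor for which this
is false.

\textbf{\textit{A factor with zeros on both sides.}}
The Newton polygon of $Z_1$ is inscribed in the parabola $B=A^2$. It has no
vertical edge, and its upper boundary is a single edge of slope $2x^*$. The
slopes of its lower edges are twice the endpoints of the Voronoi cells, so
they occur on both sides of $2x$.

Newton polygons add under multiplication. Hence some irreducible factor $F$ of
$Z_1$ has a lower edge whose slope is separated from $2x^*$ by $2x$. The
polygon of $F$ also has no vertical edge and has upper slope $2x^*$, which is
thus a weighted mean of its lower slopes. So $F$ has lower slopes on both
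sides of $2x$.

If $2x'$ is a lower slope of $F$, then as $s\to+\infty$ a suitable multiple of
$F(x's+z,s)$ converges, locally uniformly in $z$, to an exponential sum with
at least two frequencies. Such a sum has a zero. By Hurwitz's theorem, $F$
vanishes at some $y=x's+O(1)$ for all large $s$. Thus $F$ has zeros in both
$\Omega_+$ and $\Omega_-$.

It remains to check that $R$ has a pole along $F$. First,
$F\nmid\partial_yF$. Otherwise the quotient would be constant, by comparison
of Newton polygons, and $F$ would be a monomial, by injectivity of $A$. Next,
$F^2$ divides no nonzero solution $Y\in\CC[\Lambda]$ of
$\partial_y^2Y=-2\partial_sY$. Indeed, if $F$ had multiplicity $e\ge2$ in $Y$,
it would have multiplicity exactly $e-2$ on the left and at least $e-1$ on the
right.

Apply this to each $Z_\nu$, and to the sum of those $Z_\nu$ that are divisible
by $F$. That sum is nonzero because all coefficients are positive, so it
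equals $FU$ with $F\nmid U$. Up to a rational function with no pole along $F$,
we have $R=(\partial_yF)^2U/F$. Thus $F$ divides the reduced denominator of
$R$, a contradiction.
\end{proof}

An isometry $Tx=\epsilon x+b$ of $\R$, with $\epsilon=\pm1$, induces the
affine map
\[
 \widehat T(A,B)=(\epsilon A+b,\ B+2\epsilon bA+b^2).
\]
It preserves levels and sends $(a,a^2)$ to $(Ta,(Ta)^2)$.

\begin{lemma}[Coincident levels]
\label{lem:cube}
Let $\Lambda,\Lambda'$ be translates of irrational lattices. Let
$\cP\subset\Lambda\times\Lambda'$ be a set of pairs $(v,v')$ with $V(v)=V(v')$
and with $A(v),A(v')$ bounded. Suppose that $\cP$ is thick, the height of a
pair being $B(v)$. Then there is an isometry $T$ such that $v=\widehat Tv'$
for three pairs in $\cP$ whose first components are not collinear.
\end{lemma}

\begin{proof}
We follow the density proof of Hilbert's cube lemma \cite{GRS1990}. Since
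$B(v)-B(v')$ is bounded, there are boundedly many pairs in each unit interval
of heights. List those of nonnegative height as $x_1,x_2,\dots$ in order of
height. For infinitely many $L$, the height of $x_L$ is at most $CL$.

Fix $k$. For such $L$, at least $L/2-k$ of the differences $x_{i+k}-x_i$,
$i\le L-k$, have height at most $2Ck$. These differences range over a finite
set. For one of them, say $(u,u')$, the set $\cP\cap(\cP-(u,u'))$ is therefore
thick. Here $A(u)$ is bounded independently of $k$, while $B(u)\to\infty$ as
$k\to\infty$.

Apply this step three times. We find in $\cP$ all eight vertices of a cube
with edge vectors $(u_i,u_i')$, $i=1,2,3$, where $u_i\ne0$. Since
$A(u_1)\ne0$, taking $B(u_2)$ large makes $u_1,u_2$ linearly independent. The
mixed second differences of $V(v)=V(v')$ give
\[
 A(u_i)A(u_j)=A(u_i')A(u_j'),\qquad i\ne j.
\]
All $A(u_i)$ are nonzero, so $A(u_i)=\epsilon A(u_i')$ with a common sign
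$\epsilon$. Thus $A(v)=T(A(v'))$ on the cube for an isometry $T$. Equality of
levels then gives $v=\widehat Tv'$ there.
\end{proof}

\begin{lemma}[Noncancellation]
\label{lem:noncancel}
If $N\ge3$, then $\Gamma_V\ne0$ for some $V>0$.
\end{lemma}

\begin{proof}
Suppose that every $\Gamma_V$ vanishes. Translating and dilating the atoms
only rescales the levels. We may thus assume that $a_1=0$ and that either all
$a_i$ are integers, or $a_N=1$ and some $a_i$ is irrational.

\textbf{\textit{Commensurable atoms.}}
In the first case put $L=a_N$, $z=e^y$, and $q=e^{-s/2}$, so that
$Z=\sum_ip_iq^{a_i^2}z^{a_i}$. Its roots $z_1,\dots,z_L$ are nonzero algebraic
functions of $q$. Fix their branches near a generic small $q>0$.

On the circle $|z|=|q|^{-2a_j}$, condition~\eqref{eq:dominance} holds. By
Rouch\'e's theorem, $a_j$ roots lie inside this circle and $L-a_j$ lie
outside. Hence
\begin{align*}
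 \frac Z{w_j}&=Y_j\prod_{\mathrm{in}}\Bigl(1-\frac{z_k}z\Bigr)
 \prod_{\mathrm{out}}\Bigl(1-\frac z{z_k}\Bigr),\\
 Y_j&=\frac{p_N}{p_j}\,q^{L^2-a_j^2}\prod_{\mathrm{out}}(-z_k).
\end{align*}
The Laurent series of $\log(Z/w_j)$ on the circle has constant term
$\log Y_j$. Its other coefficients are rational functions of the roots.
By~\eqref{eq:Ej} and~\eqref{eq:Gamma},
\begin{align*}
 0=\sum_V\Gamma_Vq^V
 &=\sum_{1<j<N}\sum_{A\in\Z}\omega_j(A)\,q^{-A^2}[z^A]E_j\\
 &=\sum_{1<j<N}p_j\log Y_j+G,
\end{align*}
where $G\in\CC(q,z_1,\dots,z_L)$. We used that the sums over $A$ are finite
and that $a_j$ is the only atom in $D_j$.

It follows that $\sum_{1<j<N}p_j\dd Y_j/Y_j=-\dd G$ on the compact Riemann
surface of this function field. The right side has no residues. As
$q\to\infty$, however,
\[
 Z\big|_{z=q^{-L}z'}=\sum_ip_iq^{-a_i(L-a_i)}z'^{\,a_i}
 \longrightarrow p_1+p_Nz'^{\,L}.
\]
Every root thus has order $|q|^{-L}$, and $|Y_j|\asymp|q|^{a_j(L-a_j)}$. At a
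point above $q=\infty$, each $Y_j$ with $1<j<N$ has a pole. The left side has
a strictly negative residue there, a contradiction.

\textbf{\textit{Conjugate atoms and blocks.}}
For the rest of the proof we are in the second case. Every irrational number
is moved by some field automorphism of $\CC$ \cite{Yale1966}. It follows that
a subspace of $\CC^k$ invariant under all automorphisms has a rational basis,
since its reduced echelon basis is fixed by them.

Choose a finite set $\cT$ of automorphisms, containing the identity, such that
the vectors $\tau a=(\tau a_i)_i$, $\tau\in\cT$, span all conjugates of
$a=(a_i)_i$. Write $\iota x=(\tau x)_{\tau\in\cT}\in\CC^\cT$. We use the
Euclidean norm $\|\cdot\|$ and the $\ell^1$ norm $\|\cdot\|_1$ on this space.

For $1<j<N$, let $\zeta_j\in\CC^\cT$ be the leading coefficient of the
quadratic polynomial that interpolates $\iota$ at $a_{j-1},a_j,a_{j+1}$. Thus
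$\zeta_j$ is a second divided difference. Some automorphism moves an atom
while fixing $0$ and $1$, so
\[
 \kappa:=\max_j\|\zeta_j\|>0.
\]
A \emph{block} is a set $K=\{k-1,\dots,l+1\}$, where $\{k,\dots,l\}$ is a
maximal interval on which $\zeta_j$ has a constant value $\zeta_K$ of norm
$\kappa$. We call $k,\dots,l$ the \emph{interior} indices of $K$. An index is
interior to at most one block. There is a quadratic polynomial $f_K$ with
leading coefficient $\zeta_K$ such that $\iota a_i=f_K(a_i)$ for all $i\in K$.

In $\CC^K$, the constant vector and the conjugates of $(a_i)_{i\in K}$
therefore span the same space as $(1)$, $(a_i)$, and $(a_i^2)$. This
three-dimensional space is invariant under automorphisms, which has three
consequences. First, $\iota(a_i^2)$ also agrees on $K$ with a polynomial in
$a_i$ of degree at most two. Second, the space has a rational basis, so the
differences $v_i-v_{i'}$, $i,i'\in K$, generate a rank-two lattice
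$\Lambda_K\subset\R^2$. Third, a rational vector that annihilates $(1)$ and
$(a_i)$ annihilates all conjugates, and hence $(a_i^2)$. So $\Lambda_K$ is
irrational.

For a tuple $r=(r_i)_{i\notin K}$ of nonnegative integers, let $\Pi_{K,r}$ be
the set of points $v(n)$ with $n\in\QQ^N$, $\sum_in_i=1$, and $n_i=r_i$ for
$i\notin K$. It is a translate of $\QQ\Lambda_K$. In particular, it is dense
in $\R^2$ and is the rational affine hull of any three of its points that are
not collinear. The integer vectors $n$ give a translate of $\Lambda_K$.

\textbf{\textit{Conjugates of levels.}}
For $(A,B)\in\Pi_{K,r}$ with level $V$ and bounded $A$, the interpolation
identities give
\begin{align*}
 \iota A&=\zeta_KV+f_K(A)-\sum_{i\notin K}r_i\bigl(f_K(a_i)-\iota a_i\bigr),\\
 \iota B&=\widetilde\zeta_KV+O(1),
\end{align*}
where $\widetilde\zeta_K\in\CC^\cT$ depends only on $K$. Expand
$|\tau V|=|(\tau A)^2-\tau B|$ as $V\to+\infty$ and sum over $\tau\in\cT$. For
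fixed $K$ and $r$, we get
\begin{equation}
 \|\iota V\|_1=\kappa^2V^2+\bigl(\psi_K(A)-\chi_K(r)\bigr)V+O(1).
 \label{eq:conjugate}
\end{equation}
Here $\psi_K(A)$ is $2\re\langle f_K(A),\zeta_K\rangle$ plus a constant
depending only on $K$. It is thus a real quadratic with positive leading
coefficient. The other term is
\[
 \chi_K(r)=2\sum_{i\notin K}r_i\re\langle f_K(a_i)-\iota a_i,\zeta_K\rangle.
\]
The sequence $\re\langle f_K(a_i)-\iota a_i,\zeta_K\rangle$ vanishes on $K$.
Its second divided differences are
$\kappa^2-\re\langle\zeta_j,\zeta_K\rangle\ge0$. By maximality of the block,
they are positive at each end index $j$ of $K$ with $1<j<N$. The sequence is
therefore positive off $K$, and
\begin{equation}
 \chi_K(r)>0\qquad\text{for }r\ne0.
 \label{eq:chi}
\end{equation}

\textbf{\textit{Localization to a block.}}
Fix $C_1$. We claim that if $n\in\cN_j$ is resonant, its level $V$ is large,
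and
\begin{equation}
 \|\iota V\|_1\ge\kappa^2V^2-C_1V,
 \label{eq:extremal}
\end{equation}
then $j$ is interior to a block $K$, and the $n_i$ with $i\notin K$ are
bounded independently of $n$.

Put $d_i=a_i-a_j$, and let $\beta_j$ be the derivative at $a_j$ of the
quadratic that defines $\zeta_j$. Summing divided differences twice gives, for
$i\ne j$,
\[
 \iota a_i=\iota a_j+d_i\beta_j+d_i^2\zeta_{ji}.
\]
Here $\zeta_{ji}$ is a combination, with positive weights, of $\zeta_j$ and of
the $\zeta_k$ with $k$ strictly between $j$ and $i$. The weights depend only
on the atoms, and testing on the sequence $(a_i^2)$ shows that they sum to
one. So $\|\zeta_{ji}\|\le\kappa$. By strict convexity, equality holds only if
$j$ is interior to a block that contains $i$.

By~\eqref{eq:level-bound}, $\sum_in_id_i^2=V+O(1)$ and $\iota B(n)=O(V)$.
Also, $\sum_in_id_i=A(n)-a_j$ is bounded. Therefore
\[
 \|\iota A(n)\|\le\kappa V
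 -\sum_{i\ne j}n_id_i^2\bigl(\kappa-\|\zeta_{ji}\|\bigr)+O(1).
\]
On the other hand, $\|\iota V\|_1=\|\iota A(n)\|^2+O(V)$,
so~\eqref{eq:extremal} gives $\|\iota A(n)\|\ge\kappa V-O(1)$. Thus $n_i$ is
bounded for every $i\ne j$ with $\|\zeta_{ji}\|<\kappa$. Since $V$ is large,
some $n_i$ with $i\ne j$ is large, and the claim follows.

\textbf{\textit{Alignment.}}
Choose a block $K_0$ that maximizes $\min_\R\psi_K$. Let $T_0$ be a
translation taking one of its atoms to $0$, and put
$\Pi=\widehat T_0\Pi_{K_0,0}$. This is a two-dimensional vector space over
$\QQ$ with no nonzero vertical vector.

Suppose that $\widehat T\Pi_{K,r}=\Pi$ for an isometry $T$. Since induced maps
preserve levels, we may compare~\eqref{eq:conjugate} for $(K,r)$ and
$(K_0,0)$. This gives
\[
 \psi_K(x)-\chi_K(r)=\psi_{K_0}(T_0^{-1}Tx),\qquad x\in\R.
\]
Taking minima and using~\eqref{eq:chi}, we conclude that $r=0$. In this
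situation call $K$ \emph{aligned}.

The isometry $T=T_K$ of an aligned block is unique. Indeed, if
$x\mapsto\epsilon x+b$ induces a map preserving $\Pi$, then the vertical
vector $(0,(1-\epsilon)B+2\epsilon bA)$ lies in $\Pi$ for all $(A,B)\in\Pi$.
It must be zero, which forces $\epsilon=1$ and $b=0$.

Take $j_0$ interior to $K_0$. Choose an open interval $J\subset T_0D_{j_0}$
that avoids the endpoints of all the cells $T_KD_j$ with $K$ aligned. For each
aligned $K$, the interval $J$ lies in exactly one cell $T_KD_{j_K}$. Call $K$
\emph{active} if $j_K$ is interior to $K$. The block $K_0$ is active.

\textbf{\textit{The contradiction.}}
Apply Lemma~\ref{lem:strip} to
\[
 Z_K=\sum_{i\in K}p_iX^{\widehat T_Kv_i},\qquad K\text{ active},
\]
and to the irrational lattice $\Lambda\subset\Pi$ generated by their
exponents. By~\eqref{eq:rational}, for $V(v)\ne0$,
\begin{equation}
 g(v)=-V(v)\sum_{K\text{ active}}\
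 \sum_{\substack{n\in\cN_{j_K},\ \operatorname{supp}n\subset K\\
 \widehat T_Kv(n)=v}}\gamma(n)p^n.
 \label{eq:g}
\end{equation}
The lemma gives a thick set of $v$ with $A(v)\in J$ and $g(v)\ne0$, and we may
assume that their levels are large. For such $v$, the vectors $n$
in~\eqref{eq:g} are distinct, and each occurs in $\Gamma_{V(v)}$ with weight
$\omega_{j_K}(A(n))=1$. Since $\Gamma_{V(v)}=0$, there is a resonant $n'$ of
level $V(v)$ that does not occur in~\eqref{eq:g}.

By~\eqref{eq:conjugate} for $(K_0,0)$, these levels
satisfy~\eqref{eq:extremal} with a common $C_1$. Thus $n'\in\cN_j$ with $j$
interior to a block $K$, and $r=(n_i')_{i\notin K}$ is bounded. After passing
to a thick subset, we may assume that $j$, $K$, and $r$ do not depend on $v$.

Lemma~\ref{lem:cube}, applied to the pairs $(v,v(n'))$, yields an isometry $T$
with $v=\widehat Tv(n')$ for three noncollinear points $v$. Hence
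$\widehat T\Pi_{K,r}=\Pi$. So $r=0$, the block $K$ is aligned, and $T=T_K$.
For these points, resonance of $n'$ gives $A(v)\in J\cap T_KD_j$, so $j=j_K$
and $K$ is active. But then $n'$ does occur in~\eqref{eq:g}, contrary to its
choice.
\end{proof}

\section{Oscillatory Transfer and Completion of the Proof}
\label{sec:transfer}

We need two classical facts. Pringsheim's theorem states that a power series
with nonnegative coefficients and radius of convergence $r\in(0,\infty)$ is
singular at $r$ \cite[Thm.~IV.6]{FlajoletSedgewick2009}. Our use of it is
close to the backward propagation argument of \cite{GuSellke2026}. Van der
Corput's lemma states that, for a smooth real phase $\varphi$, the integral of
$e^{\ii\varphi}$ over an interval is $O(\lambda^{-1})$ if $\varphi'$ is
monotone and $|\varphi'|\ge\lambda$, and is $O(\lambda^{-1/2})$ if
$|\varphi''|\ge\lambda$. The constants are absolute
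\cite[Ch.~VIII]{Stein1993}.

\begin{lemma}[Oscillatory transfer]
\label{lem:transfer}
Suppose that, for some $t>0$ and some sign $\epsilon$,
\[
 \liminf_{m\to\infty}m^{-1/4}\epsilon S_m(t)\ge0.
\]
Then $\Gamma_V=0$ for every $V>0$.
\end{lemma}

\begin{proof}
\textbf{\textit{An absolute bound.}}
Abbreviate $S_m=S_m(t)$. By~\eqref{eq:Sm} and~\eqref{eq:debruijn}, for small
$z$,
\[
 G(z):=tI(P_{t(1-z)}\mu)=\sum_{m\ge0}S_{m+1}z^m.
\]
The function $G$ is analytic along $[0,1)$, where $0\le G(r)\le(1-r)^{-1}$.
Let $e_m$ be the negative part of $\epsilon S_{m+1}$, so that
$e_m=o(m^{1/4})$. Then
\[
 \sum_{m\ge0}|S_{m+1}|z^m=\epsilon G(z)+2\sum_{m\ge0}e_mz^m.
\]
The right side is analytic along $[0,1)$. By Pringsheim's theorem, the left
side converges for $|z|<1$, and
\begin{equation}
 \sum_{m\ge0}|S_{m+1}|r^m=o\bigl((1-r)^{-5/4}\bigr)\qquad(r\uparrow1).
 \label{eq:absolute}
\end{equation}
Put $z=1-1/(ts)$. By~\eqref{eq:brown} and the identity theorem, the
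continuation in Lemma~\ref{lem:vertical} satisfies
\begin{equation}
 M(s)=\frac1s-\frac1{ts^2}\sum_{m\ge0}S_{m+1}z^m
 \label{eq:M-series}
\end{equation}
for $\re s>\max\{\sigma_0,1/(2t)\}$.

\textbf{\textit{Extraction of one level.}}
Fix $\sigma$ in this range and $V>0$. Let $s=\sigma+\ii\theta$ with
$\Theta\le\theta\le2\Theta$, where $\Theta$ is large. The quantity
\[
 |z|^2=1-\frac{2t\sigma-1}{t^2|s|^2}
\]
increases with $\theta$. Hence the supremum and the total variation of
$s^{-2}|z|^m$ on $[\Theta,2\Theta]$ are both
$O(\Theta^{-2}e^{-cm/\Theta^2})$, uniformly in $m$.

Moreover, $\arg z$ is a convergent power series in $1/\theta$ with leading
term $1/(t\theta)$. Its first derivative is $O(\Theta^{-2})$, and its second
derivative is at least $c\Theta^{-3}$. The phase
\[
 \varphi(\theta)=m\arg z+V\theta/2
\]
is therefore convex. For a small fixed $\delta>0$, it satisfies
$\varphi'\ge V/4$ when $m\le\delta\Theta^2$, and $\varphi''\ge c\delta/\Theta$
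otherwise. In both cases, the integral of $e^{\ii\varphi}$ over any
subinterval is $O(\Theta^{1/2})$. Integration by parts gives, uniformly in
$m\ge0$,
\[
 \left|\frac1\Theta\int_\Theta^{2\Theta}
 \frac{z^m}{s^2}\,e^{\ii V\theta/2}\dd\theta\right|
 \le C\Theta^{-5/2}e^{-cm/\Theta^2}.
\]
Insert this in~\eqref{eq:M-series} and use~\eqref{eq:absolute} with
$r=e^{-c/\Theta^2}$. We obtain
\[
 \lim_{\Theta\to\infty}\frac1\Theta\int_\Theta^{2\Theta}
 M(\sigma+\ii\theta)\,e^{\ii V\theta/2}\dd\theta=0.
\]
By Lemma~\ref{lem:vertical}, this limit equals $V\Gamma_Ve^{-\sigma V/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=2$. Translating $\mu$ leaves $S_m$ unchanged, and dilating it by $b$
replaces $S_m(t)$ by $S_m(t/b^2)$. We may thus take the atoms to be $\pm1$.
Lemma~\ref{lem:binary} and~\eqref{eq:debruijn} give
\[
 S_m(t)=\int_0^\infty\frac{t^m\lambda^{m-1}e^{-\lambda t}}{(m-1)!}\,
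 \rho(\lambda)\dd\lambda.
\]
This is the average of $\rho$ against a probability density, which
proves~\eqref{eq:two}.

If $N\ge3$, then some $\Gamma_V$ is nonzero by Lemma~\ref{lem:noncancel}. The
hypothesis of Lemma~\ref{lem:transfer} therefore fails for every $t>0$ and for
both signs. This is~\eqref{eq:three}.
\end{proof}

We end with Gaussian mixtures and their tensor powers. The passage to
log-concavity by heat smoothing is the one used in \cite{GuSellke2026}.

\begin{corollary}[Gaussian mixtures]
\label{cor:mixtures}
Let $\mu$ be as in~\eqref{eq:input}, let $t_0>0$ and $d\ge1$, and put
$f=(P_{t_0}\mu)^{\otimes d}$. Define $\cH_f$ using the heat semigroup on
$\R^d$. If $N\le2$, then $f$ satisfies~\eqref{eq:gcmc}. If $N\ge3$, then for
every $t\ge0$ there are infinitely many $m$ with $(-1)^m\cH_f^{(m)}(t)<0$. In
either case, $f$ is strictly log-concave when $t_0>(a_N-a_1)^2/4$.
\end{corollary}

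\begin{proof}
The semigroup property and additivity of entropy give
$\cH_f(t)=d\,\cH_\mu(t_0+t)$, so the statements about signs follow from
Theorem~\ref{thm:main}. For real arguments, $W/Z$ is the variance of a law
supported in $[a_1,a_N]$. Consequently,
\[
 (\log P_{t_0}\mu)''\le-\frac1{t_0}+\frac{(a_N-a_1)^2}{4t_0^2},
\]
which is negative in the stated range.
\end{proof}

\noindent\textbf{Disclosure on the use of generative AI.}
This paper, including its proofs, was produced by an AI system. No step relies
on numerical computation.

\end{document}
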